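\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ud}{\,\mathrm{d}}

\title{Generalized Poincaré Inequalities via Asymptotically Sharp Transport-Divergence Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $1<p,q<\infty$, Le Gouic and Tournus showed that the $(q',p')$-Poincaré constant of a probability measure on $\R^d$ agrees, up to a factor $p$, with the best constant in a transport inequality between $W_p$ and the $\chi^q$ divergence.
We replace $p$ by a factor $\kappa(p,q)<pq/(p+q-1)<\min(p,q)$, defined by an ordinary differential equation.
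This factor has the optimal order for all exponents, and its ratio to the best universal factor tends to $1$ as $\max(p,q)\to\infty$. In that limit both are equivalent to $(p^q/q^p)^{1/(q-p)}$.
When $p=q\to\infty$, the $p$-th power of the best factor is equivalent to $\Gamma(p+1)/e$.
With the same factor, we also replace $\chi^q$ by a smaller divergence, whose integrand grows like $r^{q/p}$, $r\log^pr$ or $r$ according as $q>p$, $q=p$ or $q<p$.
Up to a multiplicative constant, this integrand is the smallest possible among non-negative integrands vanishing to first order at $1$.
\end{abstract}

\section{Introduction}

The theorem of Otto and Villani \cite{OV00}, which derives Talagrand's inequality from the log-Sobolev inequality, is the model for many results that turn a functional inequality into a bound on a Wasserstein distance. For Poincaré inequalities, the entropy is replaced by a divergence of $\chi^2$ type and the implication becomes an equivalence. Le Gouic and Tournus \cite{LGT26} recently established this equivalence for all exponents.

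Two questions arise from their result: how much is lost in the constant, and how small the divergence can be made. We answer the first up to a universal constant, and asymptotically exactly for large exponents. We answer the second up to a constant depending on the exponents.

Throughout, $1<p,q<\infty$, the conjugate exponents are $p',q'$, and
\[
\gamma=\frac1p-\frac1q=\frac1{q'}-\frac1{p'}.
\]
The reference measure $\mu$ is any Borel probability measure on $\R^d$ other than a Dirac mass. A \emph{density} is a function $f\ge0$ with $\int f\ud\mu=1$.

\subsection{$(q',p')$-Poincaré inequalities}

The following scale of inequalities was studied in particular by Milman \cite{Mil09}. Constants are normalized as in \cite{LGT26}.

\begin{definition}
Set $D(g)=\min_{c\in\R}\|g-c\|_{L^{q'}(\mu)}$. The \emph{$(q',p')$-Poincaré constant} $C^P_{q',p'}$ of $\mu$ is the largest $C\ge0$ such that
\[
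C\,D(g)\le\|\nabla g\|_{L^{p'}(\mu)}\qquad\text{for all }g\in C^1(\R^d)\cap L^{q'}(\mu).
\]
\end{definition}

The case $p=q=2$ is the spectral gap inequality. The range $q>p$ allows polynomial tails, while $q<p$ gives inequalities of Sobolev type.

\subsection{Transport-divergence inequalities}

Let $W_p^p(\mu,\nu)$ be the infimum of $\int|x-y|^p\ud\pi$ over the couplings $\pi$ of $\mu$ and $\nu$, and let $\chi^q(f\mu|\mu)=\int|f-1|^q\ud\mu$.

\begin{definition}
The \emph{transport-divergence constant} $C^T_{p,q}$ of $\mu$ is the largest $C\ge0$ such that $CW_p(\mu,\nu)\le[\chi^q(\nu|\mu)]^{1/q}$ for all $\nu\ll\mu$ with a finite $p$-th moment.
\end{definition}

For $p=q=2$, the equivalence between this inequality and the Poincaré inequality is due to Jourdain \cite{Jou12} on the line, and to Ding \cite{Din15} and Ledoux \cite{Led18} in higher dimension. Liu \cite{Liu20} then obtained $C^P_{2,2}\le\sqrt2\,C^T_{2,2}$. The main theorem of \cite{LGT26} reads
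\begin{equation}\label{eq:LGT}
C^T_{p,q}\le C^P_{q',p'}\le p\,C^T_{p,q}.
\end{equation}
The same factor $p$ occurs in the comparison of $W_p$ with a negative Sobolev norm, due to Peyre \cite{Pey18} for $p=2$ and to Ledoux \cite{Led17} in general. In \cite{LGT26}, the exponential law is used to argue that the order $p$ is needed, but $q$ also tends to infinity in that example.

Divergences smaller than $\chi^q$ have been considered as well. Ding \cite{Din15} works with Rényi--Tsallis divergences for $p=2$. Entropies with integrand $r\log^\alpha(e+r)$ appear in the work of Gozlan, Roberto and Samson \cite{GRS11} for $p=2$, and of Wu and Zhang \cite{WZ} for general $p$. Those transport inequalities are derived from concentration and contain an additive constant.

\subsection{Main results}

Let $K(p,q)$ be the smallest number such that $C^P_{q',p'}\le K(p,q)\,C^T_{p,q}$ for every $d$ and every $\mu$. Thus \eqref{eq:LGT} gives $K(p,q)\le p$.

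Our constant comes from the following equation of Lane--Emden type, written in integral form:
\begin{equation}\label{eq:ode}
\bigl(-p\tau y'(\tau)\bigr)^{q-1}=(q-1)\int_0^\tau y(s)^{p-1}s^{q-2}\ud s,\qquad y(0)=1.
\end{equation}
We check in Section~\ref{sec:profile} that it has a unique decreasing solution, which reaches $0$ at a finite point $L$. Set
\[
\kappa=\kappa(p,q)=-pLy'(L),\qquad
\omega(r)=\begin{cases}(1+r)^{q/p}&\text{if }q>p,\\ (1+r)\log^p(e+r)&\text{if }q=p,\\ 1+r&\text{if }q<p.\end{cases}
\]

\begin{theorem}[Improved transport-divergence inequality]\label{thm:main}
There is $A=A(p,q)\ge1$ such that, with $\Theta(r)=\min\{|r-1|^q,A\omega(r)\}$, every $\mu$ and every density $f$ with $\int\Theta(f)\ud\mu<\infty$ satisfy
\begin{equation}\label{eq:main}
C^P_{q',p'}\,W_p(\mu,f\mu)\le\kappa(p,q)\left[\int\Theta(f)\ud\mu\right]^{1/q}
\end{equation}
whenever $C^P_{q',p'}>0$. Moreover,
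\[
K(p,q)\le\kappa(p,q)<\frac{pq}{p+q-1}<\min(p,q).
\]
\end{theorem}

This improves the upper bound in \eqref{eq:LGT} for every pair of exponents, and by an unbounded factor as $p/q\to\infty$. Since $4/3<\sqrt2$, it also improves Liu's bound. By the left inequality in \eqref{eq:LGT}, which our proofs do not use, the transport inequality with $\Theta$ is still equivalent to the Poincaré inequality.

To describe the best factor, let
\[
M(p,q)=\left(\frac{p^q}{q^p}\right)^{\frac1{q-p}}=\min(p,q)\,t^{-\frac1{t-1}},\qquad t=\frac{\max(p,q)}{\min(p,q)},
\]
with $M(p,p)=p/e$. Note that $\min(p,q)/e\le M(p,q)\le\min(p,q)$.

\begin{theorem}[Optimality of the factor]\label{thm:factor}\leavevmode
\begin{enumerate}
\item[(i)] As $\max(p,q)\to\infty$, with no restriction on the other exponent,
\[
K(p,q)\sim\kappa(p,q)\sim M(p,q).
\]
In particular, $K(p,q)\to q$ as $p\to\infty$, and $K(p,q)\to p$ as $q\to\infty$.
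\item[(ii)] There is a universal $c>0$ such that $K(p,q)\ge c\min(p,q)$ for all $p,q$.
\item[(iii)] For every $p$,
\[
(1-1/p)^p\,\Gamma(p+1)\le K(p,p)^p\le\kappa(p,p)^p\le\Gamma(p+1).
\]
As $p\to\infty$, one has $K(p,p)^p\sim\kappa(p,p)^p\sim\Gamma(p+1)/e$.
\end{enumerate}
\end{theorem}

Call a Borel function $\theta:[0,\infty)\to[0,\infty)$ \emph{admissible} if $\theta(1)=0$, $\theta(r)=o(|r-1|)$ as $r\to1$, and
\[
C^P_{q',p'}\,W_p(\mu,f\mu)\le\left[\int\theta(f)\ud\mu\right]^{1/q}
\]
for every $\mu$ on $\R$ with a finite $p$-th moment and every bounded density $f$. By Theorem~\ref{thm:main}, $\kappa^q\Theta$ is admissible.

\begin{theorem}[Optimality of the divergence]\label{thm:div}
There is $c(p,q)>0$ such that every admissible $\theta$ satisfies $\theta\ge c(p,q)\,\Theta$ on $[0,\infty)$.
\end{theorem}

\begin{remark}
Up to a constant depending on $p$ and $q$, the right-hand side of \eqref{eq:main} is at most the Hellinger-type quantity $\|f^{1/p}-1\|_{L^q(\mu)}$ when $q>p$. When $q<p$ it is likewise at most $\|f-1\|_{L^1(\mu)}^{1/q}$, a power of the total variation distance.
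\end{remark}

Section~\ref{sec:upper} proves Theorem~\ref{thm:main}. Section~\ref{sec:line} constructs examples on the real line and deduces Theorem~\ref{thm:div}. Section~\ref{sec:role} compares these examples with $\kappa$ and proves Theorem~\ref{thm:factor}.

\section{Poincaré inequality and improved transport-divergence inequality}\label{sec:upper}

The argument of \cite{LGT26} applies the Poincaré inequality to a Kantorovich potential. We let the potential evolve under the Hamilton--Jacobi equation, following Bobkov, Gentil and Ledoux \cite{BGL01}, and apply the Poincaré inequality at each time to a nonlinear function of it. Equation \eqref{eq:ode} selects this function where the density is below $1$. Where the density exceeds $1$, there is enough room both to slow the growth of the divergence and to absorb the centering constant in the Poincaré inequality.

\subsection{Poincaré implies a family of transport inequalities}

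Let $\Psi:[0,\infty)\to\R$ be continuous and strictly increasing, with $\Psi(1)=0$. Define $\phi$ by the Stieltjes integral
\begin{equation}\label{eq:phi}
\phi'(r)=\int_1^rs^{-1/p'}\ud\Psi(s)\quad(r>0),\qquad\phi(1)=0.
\end{equation}
Then $\phi$ is non-negative and strictly convex. By Fubini's theorem, it extends continuously to $0$ with $\phi(0)=\int_0^1s^{1/p}\ud\Psi(s)$.

\begin{proposition}\label{prop:criterion}
Suppose that $C:=C^P_{q',p'}>0$ and that every bounded density $\rho$ satisfies
\begin{equation}\label{eq:criterion}
q\int\phi(\rho)\ud\mu\le D(\Psi(\rho))^{q'}.
\end{equation}
Then $C\,W_p(\mu,f\mu)\le\left[q\int\phi(f)\ud\mu\right]^{1/q}$ for every bounded density $f$.
\end{proposition}

\begin{remark}
Formally, $\|\nabla\Psi(\rho)\|_{L^{p'}(\mu)}$ is the slope of $\int\phi(\rho)\ud\mu$ for the distance $W_p$. The proposition is thus an instance of the known principle that a Łojasiewicz inequality implies a growth inequality; see \cite{OV00,BB18,HM19} and \cite[Section 5]{LGT26}. We give a direct proof, which needs no gradient flow and no regularity of $\mu$.
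\end{remark}

\begin{proof}
\emph{Step 1: duality.} For $g$ bounded and Lipschitz, let
\[
Q_tg(x)=\inf_z\left\{g(z)+\frac{|x-z|^p}{pt^{p-1}}\right\},\qquad Q_0g=g.
\]
Kantorovich duality \cite[Theorem 5.10]{Vil09} states that $\frac1pW_p^p(\mu,f\mu)$ is the supremum over such $g$ of $\int fQ_1g\ud\mu-\int g\ud\mu$. The function $(t,x)\mapsto Q_tg(x)$ is bounded and Lipschitz on $[0,\infty)\times\R^d$, and solves $\partial_tu+|\nabla u|^{p'}/p'=0$ Lebesgue-almost everywhere \cite[Section 3.3]{Eva10}.

Mollify it in $(t,x)$, with a one-sided kernel in time. By Jensen's inequality, this gives uniform approximations by smooth bounded functions $u=u_t(x)$, with bounded first derivatives, such that
\begin{equation}\label{eq:HJ}
\partial_tu+\frac1{p'}|\nabla u|^{p'}\le0\qquad\text{everywhere on }[0,1]\times\R^d.
\end{equation}
Let $R=[q\int\phi(f)\ud\mu]^{1/q}$, which we may assume positive. It suffices to prove, for such $u$, that
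\begin{equation}\label{eq:goal}
\int u_1f\ud\mu-\int u_0\ud\mu\le\frac{(R/C)^p}p.
\end{equation}

\emph{Step 2: the test functions.} Choose $N>1$ with $f\le N$, and set
\[
\phi^*(v)=\max_{0\le r\le N}\{rv-\phi(r)\}.
\]
By strict convexity the maximizer $\varrho(v)$ is unique, and $\phi^*$ is $C^1$ with derivative $\varrho$. We have $\phi^*(v)\ge v$ and $\phi^*(0)=0$, and $\varrho(v)-1$ has the sign of $v$. The $C^1$ function $G(v)=\int_0^v\varrho(w)^{1/p'}\ud w$ satisfies
\begin{equation}\label{eq:G}
\min\{G(v),\Psi(N)\}=\Psi(\varrho(v)).
\end{equation}
Indeed, \eqref{eq:phi} gives $G(\phi'(r))=\Psi(r)$ for $0<r\le N$, while $\varrho=0$ to the left of $\phi'((0,N])$ and $\varrho=N$ to its right.

\emph{Step 3: a differential inequality.} Define $\lambda_0>0$ by $\lambda_0R^q=(R/C)^p/p$. For $0<t\le1$, set
\[
S(t)=\min_{\lambda\ge\lambda_0,\ c\in\R}J(t,\lambda,c),\qquad
J(t,\lambda,c)=c+\frac{\lambda(tR)^q}q+\lambda\int\phi^*\Bigl(\frac{u_t-c}\lambda\Bigr)\ud\mu.
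\]
The function $J$ is $C^1$. Writing $v=(u_t-c)/\lambda$ and $\rho=\varrho(v)$, we have
\begin{gather*}
\partial_cJ=1-\int\rho\ud\mu,\qquad\partial_\lambda J=\frac{(tR)^q}q-\int\phi(\rho)\ud\mu,\\
\partial_tJ=\lambda R(tR)^{q-1}+\int\rho\,\partial_tu\ud\mu.
\end{gather*}
The sign of $\partial_cJ$ restricts the minimization to $|c|\le\|u\|_\infty$, and $J\ge-\|u\|_\infty+\lambda(tR)^q/q$. So for $t$ bounded away from $0$, the minimum is attained in a fixed compact set, and $S$ is locally Lipschitz on $(0,1]$.

Let $t\in(0,1)$ be a point of differentiability of $S$, and let $(\lambda,c)$ be a minimizer at time $t$. The function $J(\cdot,\lambda,c)-S$ is non-negative and vanishes at $t$, so $S'(t)=\partial_tJ(t,\lambda,c)$.

If $\lambda=\lambda_0$, then $S'(t)\le\lambda_0R^q=(R/C)^p/p$, because $\partial_tu\le0$.

If $\lambda>\lambda_0$, then $\partial_cJ=\partial_\lambda J=0$. Hence $\rho$ is a bounded density and $q\int\phi(\rho)\ud\mu=(tR)^q$. Composition with a $1$-Lipschitz function does not increase $D$. The Poincaré inequality, \eqref{eq:G} and \eqref{eq:criterion} therefore give
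\[
\frac1\lambda\left[\int\rho|\nabla u_t|^{p'}\ud\mu\right]^{1/p'}=\|\nabla(G(v))\|_{L^{p'}(\mu)}\ge C\,D(\Psi(\rho))\ge C(tR)^{q-1}.
\]
With $\xi=\lambda(tR)^{q-1}$, we deduce from \eqref{eq:HJ} and Young's inequality that
\[
S'(t)\le R\xi-\frac{(C\xi)^{p'}}{p'}\le\frac{(R/C)^p}p.
\]

\emph{Step 4: the endpoints.} The inequality $\phi^*(v)\ge fv-\phi(f)$ gives $S(1)\ge\int u_1f\ud\mu$. For each $\lambda\ge\lambda_0$,
\[
\limsup_{t\to0}S(t)\le\lambda\int\phi^*(u_0/\lambda)\ud\mu.
\]
As $\lambda\to\infty$, the right-hand side tends to $\int u_0\ud\mu$, since $\varrho(0)=1$. Integrating the bound on $S'$ proves \eqref{eq:goal}.
\end{proof}

\subsection{Choice of the divergence below $1$}\label{sec:profile}

For a decreasing function $y$, equation \eqref{eq:ode} is equivalent to
\begin{equation}\label{eq:ode2}
-py'(\tau)=a(\tau)^{\frac1{q-1}},\qquad a(\tau)=\int_0^1y(\tau s)^{p-1}\ud(s^{q-1}),\qquad y(0)=1.
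\end{equation}
If $y$ is truncated to $[\delta,1]$ in the definition of $a$, then $a(\tau)^{1/(q-1)}$ is a Lipschitz function of $y|_{[0,\tau]}$ for the uniform norm. Picard iteration thus gives a unique $C^1$ solution of \eqref{eq:ode2} up to the point where $y=\delta$. Letting $\delta\to0$, we obtain a unique solution $y:[0,L)\to(0,1]$ with $y'<0$ and $y(L-)=0$.

By \eqref{eq:ode}, the function $H(\tau)=-p\tau y'(\tau)$ is strictly increasing. Since $H(\tau)/\tau=-py'(\tau)$ is integrable on $(0,L)$, this forces $L<\infty$. So $y$ and $H$ extend continuously to $L$, and $\kappa=H(L)$ is well defined.

\begin{remark}
For $p=q=2$, the solution is the Bessel function $y(\tau)=J_0(\sqrt{2\tau})$. Hence $\kappa(2,2)=j_0J_1(j_0)\approx1.248$, where $j_0$ is the first positive zero of $J_0$.
\end{remark}

For $r\in[0,1]$, define $\tau(r)$ by $y(\tau(r))^p=r$, and set
\[
h(r)=H(\tau(r)),\qquad\Psi(r)=-h(r)^{q-1}.
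\]
The function $\Psi$ is continuous and increases strictly from $-\kappa^{q-1}$ to $0$. Let $\phi$ be given on $[0,1]$ by \eqref{eq:phi}.

\begin{lemma}\label{lem:below}
We have $\phi'(r)=-\tau(r)^{q-1}$ on $(0,1]$, and
\[
q\phi(r)=h(r)^q,\qquad1-r\le h(r)\le\kappa(1-r)\qquad(0\le r\le1).
\]
Moreover, $1\le\kappa<pq/(p+q-1)$.
\end{lemma}

\begin{proof}
Along the curve $r=y(\tau)^p$, equation \eqref{eq:ode} says that $\mathrm d\Psi=-r^{1/p'}\mathrm d(\tau^{q-1})$. This gives the formula for $\phi'$. It also gives $H^{q-2}H'=y^{p-1}\tau^{q-2}$, so that
\[
\frac{\mathrm d}{\mathrm d\tau}\phi(y^p)=-p\tau^{q-1}y^{p-1}y'=\tau^{q-2}y^{p-1}H=H^{q-1}H'.
\]
Thus $q\phi=h^q$. Differentiating this identity in $r\in(0,1)$, we find
\[
-h'(r)=\left(\frac{\tau(r)}{h(r)}\right)^{q-1}=\frac1{a(\tau(r))}.
\]
As $y$ is strictly decreasing, $a$ is decreasing and $y^{p-1}<a\le1$ on $(0,L)$. Therefore $h$ is convex and $1\le-h'(r)<r^{-1/p'}$. Since $h(0)=\kappa$ and $h(1)=0$, we obtain $1-r\le h(r)\le\kappa(1-r)$, and in particular $\kappa\ge1$. We also obtain $h(r)<p(1-r^{1/p})$ for $r<1$. Consequently,
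\[
\frac{\kappa^q}q=\phi(0)=\int_0^1r^{1/p}\ud\Psi(r)<\int_0^\kappa\Bigl(1-\frac sp\Bigr)\ud(s^{q-1})=\kappa^{q-1}-\frac{q-1}{pq}\kappa^q,
\]
which rearranges to $\kappa<pq/(p+q-1)$.
\end{proof}

\subsection{Choice of the divergence above $1$}

Let $\eta(s)=s^{-1/p'}\omega(s)^{1/q'}$. On $[1,\infty)$, this function is comparable to $s^{q/p-1}$ if $q>p$, to $\log^{p-1}(e+s)$ if $q=p$, and to $s^\gamma$, with $\gamma<0$, if $q<p$. In all three cases,
\[
C_0:=\sup_{r\ge1}\frac{qr}{\omega(r)}\left(\eta(r)+\int_1^r\frac{\eta(s)}s\ud s\right)<\infty.
\]
We take $A=\max\{(2C_0)^q,2q'\}$ in the definition of $\Theta$. Note that $\Theta(r)=|r-1|^q$ on $[0,2]$. For $r\ge1$, set
\[
h(r)=\kappa\,\Theta(r)^{1/q},\qquad\Psi(r)=h(r)^{q-1}.
\]
Now $\Psi$ is continuous and strictly increasing on $[0,\infty)$, and \eqref{eq:phi} defines $\phi$ on the whole half-line.

\begin{lemma}\label{lem:above}
For $r\ge1$, writing $h=h(r)$, we have $h\le\kappa(r-1)$ and
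\begin{align}
q\phi(r)&\le h^{q-1}\min\{h,r-1\},\label{eq:a}\\
q\phi(r)&\le h^q-q'\kappa^{q-1}\bigl(\kappa(r-1)-h\bigr).\label{eq:b}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from the definition of $\Theta$.

Suppose that $h=\kappa(r-1)$. For all $s\ge1$ we have $\phi'(s)\le\Psi(s)\le\kappa^{q-1}(s-1)^{q-1}$. Hence $q\phi(r)\le h^{q-1}(r-1)\le h^q$, which gives both inequalities.

Otherwise $h^q=\kappa^qA\omega(r)$. By convexity and integration by parts,
\[
\phi(r)\le r\phi'(r)=r\left(r^{-1/p'}\Psi(r)+\frac1{p'}\int_1^rs^{-1-1/p'}\Psi(s)\ud s\right).
\]
Since $\Psi\le(\kappa^qA\omega)^{1/q'}$ on $[1,\infty)$, it follows that
\[
q\phi(r)\le C_0(\kappa^qA)^{1/q'}\omega(r)=\frac{C_0}{\kappa A^{1/q}}h^q\le\frac{h^q}{2\kappa}.
\]
This implies \eqref{eq:a}, because $\min\{h,r-1\}\ge h/\kappa$. It implies \eqref{eq:b}, because $q'\kappa^q(r-1)\le q'\kappa^q\omega(r)=q'h^q/A\le h^q/2$.
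\end{proof}

The next lemma deals with the centering constant.

\begin{lemma}\label{lem:center}
For every $c\ge-\kappa^{q-1}$, there is $\beta_c\in\R$ such that
\[
|\Psi(r)-c|^{q'}\ge q\phi(r)+\beta_c(r-1)\qquad\text{for all }r\ge0.
\]
\end{lemma}

\begin{proof}
Write $h=h(r)$. For every real $k$, Young's inequality gives
\begin{equation}\label{eq:young}
|\Psi(r)-c|^{q'}\ge q'k(\Psi(r)-c)-(q'-1)|k|^q.
\end{equation}
Take $\beta_c=-q'c$ if $c\ge0$, and $\beta_c=-q'\kappa c$ if $c<0$.

If $r\le1$, choose $k=-h$. The right-hand side of \eqref{eq:young} equals $h^q+q'ch$. By Lemma~\ref{lem:below}, $h^q=q\phi(r)$ and, for either sign of $c$, $q'ch\ge\beta_c(r-1)$.

If $r\ge1$ and $c\ge0$, choose $k=\min\{h,r-1\}$. Since $k^q\le kh^{q-1}$, the right-hand side of \eqref{eq:young} is at least $kh^{q-1}-q'c(r-1)$. We conclude by \eqref{eq:a}.

If $r\ge1$ and $c<0$, choose $k=h$. The right-hand side of \eqref{eq:young} equals
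\[
h^q+q'|c|h=h^q-q'|c|\bigl(\kappa(r-1)-h\bigr)+\beta_c(r-1).
\]
We conclude by \eqref{eq:b}, since $|c|\le\kappa^{q-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho$ be a bounded density. As $\Psi\ge-\kappa^{q-1}$, the minimum defining $D(\Psi(\rho))$ is attained at some $c\ge-\kappa^{q-1}$. Apply Lemma~\ref{lem:center} with this $c$ and $r=\rho(x)$, and integrate. The linear term has integral zero, so \eqref{eq:criterion} holds.

By Lemma~\ref{lem:below} and \eqref{eq:a}, we have $q\phi\le h^q\le\kappa^q\Theta$ on $[0,\infty)$. Proposition~\ref{prop:criterion} then gives \eqref{eq:main} for bounded $f$.

For general $f$, consider the densities $f_N=\min(f,N)+\int(f-N)_+\ud\mu$. They converge to $f$ pointwise and in $L^1(\mu)$. Moreover $\Theta(f_N)\le1+\Theta(f+1)$, which is at most a constant multiple of $1+\Theta(f)$. Dominated convergence and the lower semicontinuity of $W_p$ under weak convergence give \eqref{eq:main}.

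Finally, $\Theta(r)\le|r-1|^q$ yields $K\le\kappa$, and the bound on $\kappa$ is in Lemma~\ref{lem:below}.
\end{proof}

\section{Lower bounds on the real line}\label{sec:line}

\subsection{Hardy inequalities and test measures}

As in \cite[Section 4]{LGT26}, we obtain Poincaré inequalities on the line from Hardy inequalities. Say that a probability measure $\sigma$ on $(0,\infty)$, with a finite $p$-th moment, \emph{has Hardy bound $B$} if
\[
\|g-g(0)\|_{L^{q'}(\sigma)}\le B\|g'\|_{L^{p'}(\sigma)}\qquad\text{for all }g\in C^1(\R).
\]

\begin{lemma}\label{lem:test}
Let $\sigma$ have Hardy bound $B$, and let $\theta$ be admissible. For $r\ge0$ and a Borel set $E\subset(0,\infty)$, let $w=r\mathbf 1_E+\mathbf 1_{E^c}$. Then
\begin{equation}\label{eq:test}
\bigl|\,\|x\|_{L^p(w\sigma)}-\|x\|_{L^p(\sigma)}\bigr|\le B\,[\sigma(E)\theta(r)]^{1/q}.
\end{equation}
In particular,
\begin{equation}\label{eq:Klower}
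K(p,q)\ge\|x\|_{L^p(\sigma)}/B.
\end{equation}
\end{lemma}

\begin{proof}
Take $\mu=(1-\varepsilon)\delta_0+\varepsilon\sigma$. Then
\[
D(g)\le\varepsilon^{1/q'}\|g-g(0)\|_{L^{q'}(\sigma)}\le\varepsilon^\gamma B\|g'\|_{L^{p'}(\mu)},
\]
so $C^P_{q',p'}\ge\varepsilon^{-\gamma}/B$. Let $f=w$ on $(0,\infty)$, and $f(0)=1-\varepsilon(r-1)\sigma(E)/(1-\varepsilon)$. For small $\varepsilon$ this is a bounded density, and
\[
\int\theta(f)\ud\mu=\varepsilon\sigma(E)\theta(r)+o(\varepsilon).
\]
The triangle inequality gives $W_p(\mu,f\mu)\ge|W_p(f\mu,\delta_0)-W_p(\mu,\delta_0)|$, which is $\varepsilon^{1/p}$ times the left-hand side of \eqref{eq:test}. Insert these estimates in the definition of admissibility, divide by $\varepsilon^{1/p-\gamma}=\varepsilon^{1/q}$, and let $\varepsilon\to0$. This proves \eqref{eq:test}.

For \eqref{eq:Klower}, take $\theta(s)=K(p,q)^q|s-1|^q$, $r=0$ and $E=(0,\infty)$.
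\end{proof}

The uniform law on $(0,1)$ has Hardy bound $1$. Taking $E=(0,\infty)$, we obtain
\begin{equation}\label{eq:uniform}
\theta(r)^{1/q}\ge(p+1)^{-1/p}|r^{1/p}-1|,\qquad K(p,q)\ge(p+1)^{-1/p}\ge\frac12.
\end{equation}
Our other examples are generalized Pareto laws, possibly truncated. For $0<T\le\infty$, let $\sigma_T$ be the image of the measure $e^{-s}\mathrm ds$ on $(0,\infty)$ under
\[
X_T(s)=\int_0^{\min(s,T)}e^{\gamma t}\ud t.
\]

\begin{lemma}\label{lem:hardy}
If $q\le p$, then $\sigma_\infty$ has Hardy bound $(1+q'/p)^{1/q'+1/p}$. If $q>p$ and $T<\infty$, then $\sigma_T$ has Hardy bound $q'T^\gamma$.
\end{lemma}

\begin{proof}
These measures have bounded support, except for $p=q$, where $\sigma_\infty$ is the exponential law. Let
\[
F(t)=\mathbf 1_{(0,T)}(t)e^{-t/p'}g'(X_T(t)),\qquad k(t)=\mathbf 1_{(0,\infty)}(t)e^{-t/q'}.
\]
Then $\|F\|_{L^{p'}(\R)}\le\|g'\|_{L^{p'}(\sigma_T)}$. For $s>0$ we have $e^{-s/q'}(g(X_T(s))-g(0))=(k*F)(s)$, so
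\[
\|g-g(0)\|_{L^{q'}(\sigma_T)}=\|k*F\|_{L^{q'}(\R)}.
\]
If $q\le p$, apply Young's convolution inequality with $1/n=1/q'+1/p\le1$ and $\|k\|_n=(q'/n)^{1/n}$. If $q>p$, use $\|k\|_1=q'$ and Hölder's inequality $\|F\|_{q'}\le T^\gamma\|F\|_{p'}$.
\end{proof}

\subsection{Optimality of the divergence}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
By \eqref{eq:uniform}, $\theta(r)$ dominates a multiple of $|r-1|^q$ on each bounded interval, and a multiple of $r^{q/p}$ for large $r$. This settles the case $q>p$. It remains to treat $q\le p$ and large $r$.

Apply \eqref{eq:test} to $\sigma_\infty$ and $E=(X_\infty(\log r),\infty)$, which has measure $1/r$. Since $w\sigma_\infty$ gives mass $1$ to $E$, we get
\[
B\,[\theta(r)/r]^{1/q}\ge X_\infty(\log r)-\|x\|_{L^p(\sigma_\infty)}.
\]
If $q=p$, the right-hand side is $\log r-\Gamma(p+1)^{1/p}$. If $q<p$, it converges as $r\to\infty$ to $1/|\gamma|-\|x\|_{L^p(\sigma_\infty)}$, which is positive because $X_\infty<1/|\gamma|$. In both cases $\theta(r)\ge c\,\omega(r)$ for $r\ge r_0$, where $c>0$ and $r_0$ depend only on $p$ and $q$.
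\end{proof}

\section{The role of $p$ and $q$ in the optimal factor}\label{sec:role}

The upper and lower bounds are both governed by the function
\[
m(s)=e^{-s/p}\int_0^se^{\gamma t}\ud t=\frac{e^{-s/q}-e^{-s/p}}\gamma,\qquad s\ge0,
\]
which equals $se^{-s/p}$ when $p=q$. Its integral is $pq$. Its maximum is $M=M(p,q)$, attained at $s_*=\log(q/p)/\gamma$, or at $s_*=p$ when $p=q$. The point $s_*$ lies between $p$ and $q$.

We have $\|x\|_{L^p(\sigma_T)}^p=\int_0^\infty X_T(s)^pe^{-s}\ud s$, and $X_T$ is non-decreasing. Hence
\begin{equation}\label{eq:moment}
\|x\|_{L^p(\sigma_T)}^p\ge\int_0^Tm(s)^p\ud s,\qquad\text{and}\qquad\|x\|_{L^p(\sigma_T)}\ge M\quad\text{if }T\ge s_*.
\end{equation}

\subsection{General exponents}

\begin{lemma}\label{lem:laplace}
If $q\ge2$, then $\kappa^q\le pq^2M^{q-2}$.
\end{lemma}

\begin{proof}
Along $r=y(\tau)^p$, equation \eqref{eq:ode2} and the bound $a\ge y^{p-1}$ give $-\mathrm dr/\mathrm d\tau\ge r^{q'/p'}$. Therefore
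\[
\tau(e^{-s/q'})\le\int_{e^{-s/q'}}^1r^{-q'/p'}\ud r=\frac1{q'}\int_0^se^{-\gamma t}\ud t=\frac{e^{s/q}m(s)}{q'}.
\]
By Lemma~\ref{lem:below} and the substitution $r=e^{-s/q'}$,
\[
\kappa^q=q\int_0^1\tau(r)^{q-1}\ud r\le\frac q{(q')^q}\int_0^\infty m(s)^{q-1}\ud s\le qM^{q-2}\cdot pq.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:factor}(i) and (ii)]
Since $K\le\kappa$, it suffices for (i) to prove that $\limsup\kappa/M\le1$ and $\liminf K/M\ge1$ along any sequence with $\max(p,q)\to\infty$. We may pass to subsequences.

\emph{Upper bound.} If $q/p$ tends to $0$ or to $\infty$, then $M\sim\min(p,q)>\kappa$. If $q/p$ stays in a compact subset of $(0,\infty)$, then Lemma~\ref{lem:laplace} and $M\ge1/e$ give $\kappa/M\le(e^2pq^2)^{1/q}\to1$.

\emph{Lower bound when $q\le p$.} Here $p\to\infty$. If $q<1+1/p$, then $M\le q\to1$, while $K\ge(p+1)^{-1/p}\to1$ by \eqref{eq:uniform}. If $q\ge1+1/p$, then $q'\le p+1$, and the Hardy bound $B$ of $\sigma_\infty$ satisfies
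\[
\log B=\Bigl(\frac1{q'}+\frac1p\Bigr)\log\Bigl(1+\frac{q'}p\Bigr)\le\frac{1+\log3}p.
\]
By \eqref{eq:Klower} and \eqref{eq:moment}, $K/M\ge e^{-3/p}\to1$.

\emph{Lower bound when $q>p$ and $q/p$ is bounded.} Take $T=q\ge s_*$. Lemma~\ref{lem:hardy}, \eqref{eq:Klower} and \eqref{eq:moment} give $K/M\ge1/(q'q^{1/p})\to1$.

\emph{Lower bound when $q/p\to\infty$.} Take $T=\sqrt{pq}$ and $T_0=\sqrt{pT}$. Then $T/q\to0$, $T_0/T\to0$ and $\gamma T_0\to\infty$. For $T_0\le s\le T$,
\[
m(s)=e^{-s/q}\,\frac{1-e^{-\gamma s}}\gamma\ge p\,e^{-T/q}(1-e^{-\gamma T_0}).
\]
Using the first bound in \eqref{eq:moment} and $T^\gamma\le T^{1/p}$, we get
\[
K\ge\frac p{q'}\,e^{-T/q}(1-e^{-\gamma T_0})\Bigl(1-\frac{T_0}T\Bigr)^{1/p}=(1-o(1))\,p.
\]
As $M\le p$, this completes the proof of (i).

By (i), there is $N_0$ such that $K\ge M/2\ge\min(p,q)/(2e)$ whenever $\max(p,q)\ge N_0$. For the remaining exponents, \eqref{eq:uniform} gives $K\ge1/2\ge\min(p,q)/(2N_0)$. This proves (ii).
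\end{proof}

\subsection{Equal exponents}

\begin{proof}[Proof of Theorem~\ref{thm:factor}(iii)]
For $q=p$, the measure $\sigma_\infty$ is the exponential law, and it has Hardy bound $1+p'/p=p'$. So \eqref{eq:Klower} gives
\begin{equation}\label{eq:diaglower}
K(p,p)^p\ge(1-1/p)^p\,\Gamma(p+1).
\end{equation}
For the upper bound, set $n=p-1$ and $\ell(\tau)=-p\log y(\tau)$. By Lemma~\ref{lem:below} and integration by parts,
\begin{equation}\label{eq:diagkappa}
\kappa^p=p\int_0^1\tau(r)^{p-1}\ud r=p(p-1)\int_0^Le^{-\ell(\tau)}\tau^{p-2}\ud\tau.
\end{equation}
Equation \eqref{eq:ode2} becomes
\begin{equation}\label{eq:ell}
\ell'(\tau)^n=\int_0^1\left(\frac{y(\tau s)}{y(\tau)}\right)^n\ud(s^n).
\end{equation}
In particular $\ell'\ge1$, so $\ell(\tau)\ge\tau$ and $\kappa^p\le\Gamma(p+1)$.

To gain the factor $1/e$, we insert this estimate back into \eqref{eq:ell}. From $\ell'\ge1$ we get $y(\tau s)/y(\tau)\ge e^{\tau(1-s)/p}$. Hence
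\[
\ell'(\tau)\ge I_n(\tau/p)^{1/n}\ge1+\frac1n\log I_n(\tau/p),\qquad I_n(z)=\int_0^1e^{zn(1-v^{1/n})}\ud v\ge1.
\]
Fix $z_0\in(0,1)$ and let $b_n=\int_0^{z_0}\log I_n(z)\ud z$. Since $p/n\ge1$, we have $\ell(\tau)\ge\tau+b_n$ whenever $pz_0\le\tau<L$. If $Z$ is a Gamma random variable of shape $p-1$ and scale $1$, then \eqref{eq:diagkappa} yields
\[
\frac{\kappa^p}{\Gamma(p+1)}\le\mathbb P(Z<pz_0)+e^{-b_n}.
\]
The probability tends to $0$ as $p\to\infty$, by Chebyshev's inequality. Next, $n(1-v^{1/n})$ is at most $-\log v$ and converges to it. By dominated convergence, $I_n(z)\to1/(1-z)$ for $0\le z<1$, and $b_n\to-\int_0^{z_0}\log(1-z)\ud z$. This limit tends to $1$ as $z_0\to1$. Thus $\limsup\kappa^p/\Gamma(p+1)\le1/e$. Together with \eqref{eq:diaglower} and $K\le\kappa$, this proves (iii).
\end{proof}

\section{Conclusion}

The worst-case loss in passing from the $(q',p')$-Poincaré inequality to the transport-$\chi^q$ inequality is of order $\min(p,q)$. As soon as one exponent tends to infinity, it is equivalent to the symmetric expression $M(p,q)$. The factor $p$ in \eqref{eq:LGT} is the supremum of this loss over $q$, and is reached for no finite $q$. The same proof gives the smallest admissible divergence, up to a constant depending on the exponents. The exact value of $K(p,q)$ at fixed finite exponents is not determined here, and we do not claim that it equals $\kappa(p,q)$.

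\end{document}
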